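\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\H{\mathcal{H}}
\def\F{\mathfrak{F}}
\def\L{\mathcal{L}}
\def\E{\mathbb{E}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Holevo quantity as a universal bound for almost affine
characteristics of quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study arbitrary real functions on the set of channels between two
finite-dimensional quantum systems which are affine up to a multiple of the
binary entropy. This is the property on which the Alicki-Fannes-Winter method
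is based.

We prove that the deviation of such a function from affinity on any ensemble of
channels is bounded, in each direction, by a multiple of the Holevo quantity of
the output ensemble at one entangled input state, plus a constant. The input
state does not depend on the ensemble. The multiple can be taken arbitrarily
close to the optimal one. For a normalized function the constant depends only
on this accuracy and not on the dimensions.

We also show that every such function, after subtraction of an affine function,
obeys the continuity bound known for the output conditional mutual information,
with the same tight main term. For characteristics additive under tensor
products the bound by the Holevo quantity holds with no error terms. Under an
approximation assumption the main theorem extends to infinite dimensions.
\end{abstract}

\tableofcontents

\section{Introduction}

Many continuity bounds of quantum information theory come from one observation:
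entropic characteristics are affine up to the binary entropy $h_2$. That is,
they satisfy
\begin{equation}\label{laa}
-a\,h_2(p)\leq f(px+(1-p)y)-pf(x)-(1-p)f(y)\leq b\,h_2(p),\quad p\in[0,1],
\end{equation}
for some $a,b\geq0$. Alicki and Fannes \cite{AF} used this to prove uniform
continuity of the conditional entropy, and Winter \cite{W} brought their argument
to a tight form. Shirokov \cite{Sh} applied it to the quantum conditional mutual
information (QCMI), to the Holevo quantity and, through the output QCMI of a
channel, to the Leung-Smith bounds for capacities \cite{LS}. Functions with
property (\ref{laa}) are called \emph{locally almost affine} (LAA). General
versions of the method are described in \cite{Sh-R,BCGP}, and the exact bound for
the conditional entropy was found recently in \cite{BCKLZ}.

The method needs inequality (\ref{laa}) and a bound for the range of $f$. In the
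applications both are read off from a formula expressing $f$ via entropies. For
instance, the output QCMI of a channel $\Phi:A\to B$ is a function of the state
produced by $\Phi$ from a fixed input. This is why its continuity bound
\cite[Proposition 3A]{Sh} has the main term $2\varepsilon\log d_B$, does not involve
the dimension of $A$, and allows one to measure the distance $\varepsilon$ at that
input. We ask whether there are LAA characteristics of channels which are not
controlled by an output entropy in this way.

In this paper we show that there are none. Let $A$ and $B$ be finite-dimensional
and let $f$ be any real function on the set of all channels from $A$ to $B$
satisfying (\ref{laa}), normalized so that $a+b\leq1$. We prove (Theorem
\ref{main}) that for every $\eta>0$ there is a pure state $\psi_{AR}$ such that
\begin{equation}\label{intro}
f\Bigl(\sum_ip_i\Phi_i\Bigr)-\sum_ip_if(\Phi_i)\leq
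(b+\eta)\,\chi(\{p_i,\Phi_i\otimes\id_R(\psi)\})+C_\eta
\end{equation}
for \emph{all} ensembles $\{p_i,\Phi_i\}$ of channels, where $\chi$ is the Holevo
quantity and $C_\eta$ depends only on $\eta$. A similar lower bound holds with $a$
in place of $b$. The coefficient $b$ cannot be decreased. Since the Holevo quantity
of a binary ensemble does not exceed $h_2(p)$, these two bounds imply (\ref{laa})
back, up to $\eta$ and $C_\eta$. So they characterize LAA functions to that
accuracy. For the usual entropic examples such bounds are checked directly. The
content of the theorem is that the input state and the entropy can be recovered
from (\ref{laa}) alone.

The closest earlier results belong to Banach space theory. Kalton \cite{K92}
represented almost affine functions on a simplex by indicators of Banach lattices
(see also \cite[Theorem 2.10]{BK}). His theorem gives (\ref{intro}), with $a=b$,
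for a trivial input and a classical output. The Kalton-Roberts theorem \cite{KR}
gives a dimension-independent bound on a cube, i.e. for classical channels with
binary output. The expander argument of \cite[Section 2]{U} gives such a bound on
the unit ball of a $C^*$-algebra, and so covers two-outcome measurements. In the
first of these results there is no input state to choose. In the other two the
Holevo quantity is bounded, and the choice plays no role. For general channels
different inputs give incomparable Holevo quantities, and the main difficulty is to
find one input that serves all ensembles and all scales of information at once.

This is done in Section 3 by means of Poisson averaging and an operator version of
the concentrators used in \cite{KR}. In Section 4 we obtain the optimal coefficient.
In Section 5 we show that every LAA function obeys, up to an affine function, a
continuity bound with the tight main term $2(a+b)\varepsilon\log d_B$. We also remove
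$\eta$ and $C_\eta$ from (\ref{intro}) for additive characteristics, and extend
(\ref{intro}) to those functions of infinite-dimensional channels which are
determined by finite-dimensional truncations.

\section{Preliminaries}

All Hilbert spaces are finite-dimensional, except in Section 5.3. Logarithms are
binary, $H(\cdot)$ is the von Neumann entropy, $H(\cdot\|\cdot)$ is the relative
entropy and $g(\varepsilon)=(1+\varepsilon)h_2(\frac{\varepsilon}{1+\varepsilon})$.
The norms $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ are the operator, trace and
Hilbert-Schmidt norms, and $\re\,z=(z+z^*)/2$. The letter $C$ and the symbol
$O(\cdot)$ refer to absolute constants, while $C_\eta$ depends only on $\eta$. Their
values may change from line to line. All measures and random variables are
discrete, and all ensembles are finite.

Let $\F(A,B)$ be the set of channels from $A$ to $B$ and $\L(a,b)$ the class of real
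functions on it satisfying (\ref{laa}). For an ensemble $\mu=\{p_i,\Phi_i\}$ with the
average $\bar\Phi$ put
$$
\delta_f(\mu)=f(\bar\Phi)-\sum_ip_if(\Phi_i).
$$

Let $R\cong A$ and let $X$ be the real space of Hermitian operators on
$\H_R\otimes\H_B$. We write $x_R=\mathrm{Tr}_Bx$, put $X_0=\{x\in X\,|\,x_R=0\}$, and
identify an operator $u$ on $\H_R$ with $u\otimes I_B$. A channel is identified with
its Choi operator, i.e. with an element $\Phi\geq0$ of $X$ such that $\Phi_R=I$. An
element $x\geq0$ with $x_R\leq I$ is called an \emph{operation}. The output of
$\Phi\otimes\id_R$ at a purification of a state $\rho$ is
$\Phi_\rho=\sqrt\rho\,\Phi\sqrt\rho$ (we suppress a transposition of $\rho$, which
affects none of the statements). Put
$$
H_\rho(\Phi)=H(\Phi_\rho),\qquad
\chi_\rho(\mu)=\chi(\{p_i,(\Phi_i)_\rho\})=\delta_{H_\rho}(\mu).
$$
The function $H_\rho$ belongs to $\L(0,1)$. The output QCMI at a fixed input belongs
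to $\L(1,0)$.

We use two standard results.

\emph{The minimax theorem} \cite{Fan}. Let a real function $h(x,y)$ be convex in $x$
on a convex set, and concave and upper semicontinuous in $y$ on a compact convex
set. Then $\inf_x\max_yh=\max_y\inf_xh$.

\emph{Existence of expanders} \cite{HLW}. For every $\lambda>0$ there is $D$ such that
arbitrarily large finite sets $V$ admit permutations $T_1,...,T_D$ with
\begin{equation}\label{exp}
\E_v\|\E_kz_{T_kv}\|^2\leq\lambda^2\,\E_v\|z_v\|^2
\end{equation}
for every Hilbert space valued family $(z_v)_{v\in V}$ with zero mean. Here $\E_v$ and
$\E_k$ are uniform averages.\smallskip

Write $x\prec\Lambda$, and call the operator $\Lambda$ on $\H_R$ a \emph{majorant} of
$x\in X$, if $x=x_+-x_-$ with $x_\pm\geq0$ and $(x_++x_-)_R\leq\Lambda$. Such relations
can be added and multiplied by positive numbers, and $-x$ has the same majorants as
$x$. Put $\|x\|_\rho=\|\sqrt\rho\,x\sqrt\rho\|_1$. The Jordan decomposition of
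$\sqrt\rho\,x\sqrt\rho$ (with $\rho$ replaced by $\rho+tI$, $t\to0$, if necessary) and
the minimax theorem give the known formulae \cite{Wat}
\begin{equation}\label{norms}
\|x\|_\rho=\inf_{x\prec\Lambda}\Tr\rho\Lambda,\qquad
\dn{x}=\max_\rho\|x\|_\rho=\min\{t\,|\,x\prec tI\}.
\end{equation}
If $x\prec\Lambda$ then the Cauchy-Schwarz inequality applied to $x_\pm$ shows that
\begin{equation}\label{cs}
u^*xu\prec u^*\Lambda u,\qquad
\re(u^*xv)\prec\tfrac12\left(t\,u^*\Lambda u+t^{-1}v^*\Lambda v\right)
\end{equation}
for any operators $u,v$ on $\H_R$ and $t>0$. For Hermitian $u$ we have
$x-uxu=\re[(I-u)x(I+u)]$. In particular, if $x\prec\Lambda$, $P$ is a spectral
projector of $\Lambda$ and $Q=I-P$, then
\begin{equation}\label{cut}
x=PxP+\re[Qx(I+P)]\prec P\Lambda+\dn{x}\,(tQ/2+2I/t),\quad t>0.
\end{equation}

A special role is played by the function
$$
\varphi_\rho(x)=\inf_{x\prec\Lambda}\Tr\rho(\Lambda+\Lambda^2).
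$$
It is concave, monotone, positively homogeneous and upper semicontinuous in
$\rho\geq0$. It is even and convex in $x$, and
$\varphi_\rho(tx)\leq t^2\varphi_\rho(x)$ for $t\geq1$. Hence
$\varphi_\rho(x+y)\leq2\varphi_\rho(x)+2\varphi_\rho(y)$. For a random element $Y$ of $X$
put
$$
|Y|_w=\inf_{Y\prec\Lambda}\|\E\Lambda^2\|^{1/2},
$$
where the infimum is over random majorants. This is a seminorm, and for any state
$\rho$
\begin{equation}\label{weak}
\E\|Y\|_\rho\leq|Y|_w,\qquad\E\varphi_\rho(Y)\leq|Y|_w+|Y|_w^2.
\end{equation}

\begin{lemma}\label{trunc}
Let $Y\prec\Lambda$ be random, $\E\Lambda\leq I$ and
$\E(\Lambda-\E\Lambda)^2\leq\theta^4I$, where $0<\theta\leq1$. Put
$$
u=(I+|\Lambda-\E\Lambda|)^{-1/2},\qquad Y^\flat=uYu,\qquad Y^\sharp=Y-Y^\flat.
$$
Then $\dn{Y^\flat}\leq1$ and $|Y^\sharp|_w\leq4\theta$. If $Y\geq0$ then $Y^\flat$ is an
operation. If $Y\in X_0$ then $Y^\flat\in X_0$.
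\end{lemma}

\begin{proof}
Let $\Sigma=|\Lambda-\E\Lambda|$. Then $Y\prec I+\Sigma$, so $Y^\flat\prec I$. By
(\ref{cs}) with $t=1/\theta$,
$$
Y^\sharp\prec\tfrac1{2\theta}(\sqrt{I+\Sigma}-I)^2+\tfrac\theta2(\sqrt{I+\Sigma}+I)^2
\leq2(\Sigma/\theta+\theta I).
$$
The expected square of this majorant is at most $16\theta^2I$. The last two
assertions are obvious.
\end{proof}

\begin{lemma}\label{third}
If $\dn{x}\leq c$, where $c\geq1$, then $\varphi_\rho(x)\leq Cc^2\|x\|_\rho^{1/3}$ for
any state $\rho$.
\end{lemma}

\begin{proof}
We may assume that $c=1$. Let $x\prec\Lambda$ and $\Tr\rho\Lambda\leq e$, $0<e\leq1$.
Let $Q$ be the spectral projector of $\Lambda$ for $(1,\infty)$. Then $\Tr\rho Q\leq e$
and $(P\Lambda)^2\leq\Lambda$. The majorant (\ref{cut}) with $t=e^{-1/3}$ gives
$\varphi_\rho(x)\leq Ce^{1/3}$. It remains to use (\ref{norms}).
\end{proof}

\section{Reduction to a single input state}

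In Sections 3 and 4 we fix $f\in\L(a,b)$ with $a+b\leq1$. Let $\Phi_0=I\otimes I_B/d_B$
be the completely depolarizing channel and $\Pi x=x-x_R\otimes I_B/d_B$. The map
$\Pi$ is a projection onto $X_0$, $\dn{\Pi x}\leq2\dn{x}$, and $\Phi_0+\Pi x$ is a
channel for every operation $x$. If $x\in X_0$ and $\dn{x}\leq2$ then $x=x_+-x_-$ with
$(x_+)_R=(x_-)_R\leq I$. So such an $x$ is the difference of the two channels
$\Phi_0+\Pi x_\pm$.

We first pass to a homogeneous function in the usual way
(cf. \cite[Proposition 2.2]{BK}).

\begin{lemma}\label{ql}
There is a function $F=F\circ\Pi$ on $X$ such that $F(tx)=tF(x)$ for all real $t$,
\begin{gather}
|F(x+y)-F(x)-F(y)|\leq C(\dn{x}+\dn{y}),\label{F1}\\
F(\Phi-\Psi)=f(\Phi)-f(\Psi)+O(1)\quad\textrm{for all channels }\Phi,\Psi.\label{F2}
\end{gather}
\end{lemma}

\begin{proof}
If $\Phi-\Psi=\Phi'-\Psi'$ then $\frac12(\Phi+\Psi')=\frac12(\Phi'+\Psi)$, so
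$f(\Phi)-f(\Psi)=f(\Phi')-f(\Psi')+O(1)$. On each line through the origin of $X_0$ choose
a vector $x=\Phi-\Psi$ of norm $2$ and put $F(tx)=t(f(\Phi)-f(\Psi))$. Since
$tx=(t\Phi+(1-t)\Psi)-\Psi$ for $t\in[0,1]$, relation (\ref{F2}) follows from
(\ref{laa}). Hence $2F(\frac{x+y}2)=F(x)+F(y)+O(1)$ on the ball of radius $2$ in $X_0$,
and homogeneity gives (\ref{F1}) on $X_0$. Finally, put $F(x)=F(\Pi x)$ for $x\in X$.
\end{proof}

By induction (\ref{F1}) implies
\begin{equation}\label{Fn}
\Bigl|F\Bigl(\sum_{i=1}^nx_i\Bigr)-\sum_{i=1}^nF(x_i)\Bigr|\leq Cn\sum_{i=1}^n\dn{x_i}.
\end{equation}
Expansion in a basis shows that $F$ is bounded on the unit ball, by a number
depending on $f$ and on the dimensions.

\subsection{Replacement of the diamond norm}

The error in (\ref{F1}) is a maximum over all inputs. After a correction of $F$ which
is bounded on bounded sets, it can be measured at one input.

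\begin{property}\label{one}
There are a faithful state $\rho$ and an odd function $G$ on $X$ such that for all
$x,y\in X$
\begin{gather}
|F(x)-G(x)|\leq C(1+\dn{x}^2),\label{G1}\\
|G(x+y)-G(x)-G(y)|\leq C(\varphi_\rho(x)+\varphi_\rho(y)).\label{G2}
\end{gather}
\end{property}

\begin{proof}
Call a \emph{chain} any finite positive measure $\pi$ with finite second moments on
the set of triples $(x_1,x_2,x_3)\in X^3$ with zero sum. Let $\pi_1,\pi_2,\pi_3$ be its
marginals and
$$
\nu_\pi=\pi_1+\pi_2+\pi_3,\qquad w_\rho(\pi)=\int\varphi_\rho\,d\nu_\pi,\qquad
w(\pi)=\sup_\rho w_\rho(\pi),
$$
where the supremum is over all states. For a signed measure $\zeta$ on $X$ let
$\check\zeta$ be its image under $x\mapsto-x$, and put
$$
F(\zeta)=\int F\,d\zeta,\qquad
\|\zeta\|_*=\frac12\int(1+\dn{x}^2)\,d|\zeta-\check\zeta|.
$$
Write $\zeta\equiv\zeta'$ if $\zeta-\zeta'$ is symmetric. The functional $F(\zeta)$ and
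the seminorm $\|\zeta\|_*$ depend only on the class of $\zeta$. The law of a random
element $Y$ is denoted by $[Y]$, so that $[-Y]\equiv-[Y]$.

Let $Y_1+...+Y_n=0$ be a relation between random elements with $|Y_i|_w\leq\theta\leq1$,
and let $S_k=Y_1+...+Y_k$. The sum of the laws of the triples $(S_{k-1},Y_k,-S_k)$ is
a chain, called the \emph{chain of this relation}. By (\ref{weak}) it satisfies
\begin{equation}\label{rel}
\nu_\pi\equiv[Y_1]+...+[Y_n],\qquad w(\pi)\leq6n^3\theta.
\end{equation}

Let $K$ be the least constant such that
\begin{equation}\label{key}
|F(\nu_\pi)|\leq K\max\{\|\nu_\pi\|_*,w(\pi)\}\quad\textrm{for all chains }\pi.
\end{equation}
It is finite by (\ref{F1}), since $\dn{x}\leq d_A\varphi_{I/d_A}(x)$. In Steps 1-3 we
show that $K\leq C$. Note that (\ref{key}) puts no restriction on the total mass of
$\pi$.\smallskip

\emph{Step 1. Poisson averaging.} Let $\pi$ be a chain with $\|\nu\|_*<1$ and $w(\pi)<1$,
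where $\nu=\nu_\pi$. Put $\alpha=(\nu-\check\nu)_+$. Then $\nu-\alpha$ is positive and
symmetric, and $\int(1+\dn{x}^2)d\alpha<1$. Apply the minimax theorem to
$\int\Tr\rho(\Lambda+\Lambda^2)d\nu$, as a function of $\rho$ and of an even square
integrable family of majorants $x\prec\Lambda(x)$. It gives such a family with
$\int(\Lambda+\Lambda^2)d\nu\leq I$.

Let $m$ be a large absolute constant, to be chosen in Step 3. For $0\leq\beta\leq\nu$ let
$\mathcal N_\beta$ be a Poisson point process with intensity $m\beta$, and put
$$
Y_\beta=\frac1m\sum_{x\in\mathcal N_\beta}x,\qquad
\Lambda_\beta=\frac1m\sum_{x\in\mathcal N_\beta}\Lambda(x).
$$
Then $Y_\beta\prec\Lambda_\beta$, $\E\Lambda_\beta\leq I$ and
$\E(\Lambda_\beta-\E\Lambda_\beta)^2=m^{-1}\int\Lambda^2d\beta\leq I/m$. On three separate
probability spaces we have the relations
\begin{equation}\label{three}
\begin{array}{c}
Y_{\pi_1}+Y_{\pi_2}+Y_{\pi_3}=0,\qquad Y_\nu-Y_{\pi_1}-Y_{\pi_2}-Y_{\pi_3}=0,\\[4pt]
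Y_\alpha+Y_{\nu-\alpha}-Y_\nu=0.
\end{array}
\end{equation}
In the first one the three processes are the coordinates of a Poisson process with
intensity $m\pi$. In the other two $\mathcal N_\nu$ is a union of independent processes.

Let $N$ be the number of points of $\mathcal N_\alpha$ and
$l=m^{-1}\sum_{x\in\mathcal N_\alpha}\dn{x}$. Then $\E l\leq1$,
$\mathrm{Var}\,l\leq1/m$ and $\E Nl\leq m+1$. So (\ref{Fn}) implies
\begin{equation}\label{pois}
\E F(Y_\alpha)=F(\alpha)+O(m)=F(\nu)+O(m).
\end{equation}

\emph{Step 2. Truncation.} Split every term in (\ref{three}) other than $Y_\alpha$ as
$Y_\beta^\flat+Y_\beta^\sharp$ by Lemma \ref{trunc}. The laws of the two parts depend
only on $\beta$. They are symmetric for $\beta=\nu-\alpha$, since $\Lambda(x)$ is even.
For the remaining term put $Y_\alpha^\flat=Y_\alpha1_{\{l\leq2\}}$ and
$Y_\alpha^\sharp=Y_\alpha1_{\{l>2\}}$. As $1+l^2\leq5(l-\E l)^2$ for $l>2$, we have
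$$
\|[Y_\alpha^\sharp]\|_*\leq5/m,\qquad|Y_\alpha^\sharp|_w^2\leq5/m.
$$
Thus all the $\sharp$-parts satisfy $|Y^\sharp|_w\leq4m^{-1/4}$.

Let $Z_k$, $k=1,2,3$, be the signed sum of the $\flat$-parts in the $k$-th relation.
Then $\dn{Z_k}\leq4$. Adding the signed $\sharp$-parts to $Z_k$ gives zero, so
$|Z_k|_w\leq16m^{-1/4}$. Let $\pi'$ be the sum of the chains of these three new
relations. The terms with indices $\pi_1,\pi_2,\pi_3,\nu$ cancel in pairs, and the term
with index $\nu-\alpha$ is symmetric. Hence
$$
\nu_{\pi'}\equiv[Y_\alpha^\sharp]+[Z_1]+[Z_2]+[Z_3],\qquad w(\pi')\leq Cm^{-1/4}.
$$
The same cancellation and (\ref{Fn}) give
$\sum_k\E F(Z_k)=\E F(Y_\alpha^\flat)+O(1)$. One of $Y_\alpha^\flat,Y_\alpha^\sharp$ is
always zero, so (\ref{pois}) shows that $F(\nu_{\pi'})=F(\nu)+O(m)$.\smallskip

\emph{Step 3. Contraction.} Choose $m$ so that $5/m\leq1/8$, $w(\pi')\leq1/8$ and Lemma
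\ref{spread} below applies to $Z_1,Z_2,Z_3$. Let $\pi''$ be the sum of $\pi'$ and of the
three chains provided by that lemma. Then
$$
\|\nu_{\pi''}\|_*\leq\tfrac12,\qquad w(\pi'')\leq\tfrac12,\qquad
F(\nu_{\pi''})=F(\nu)+O(1).
$$
Hence $|F(\nu)|\leq K/2+C$. Both sides of (\ref{key}) are homogeneous in $\pi$, so
$K\leq K/2+C$. Thus $K$ is bounded by an absolute constant.\smallskip

\emph{Step 4. Duality.} We argue as in the Pietsch domination theorem \cite{P}. The
function $K\|\nu_\pi\|_*+Kw_\rho(\pi)-F(\nu_\pi)$ is convex on the cone of finitely
supported chains, and concave and upper semicontinuous in $\rho$. By (\ref{key}) and
the minimax theorem there is a state $\rho$ for which it is nonnegative on the whole
cone. On finitely supported signed measures define
$$
p(\zeta)=\inf_\pi\left\{K\|\zeta+\nu_\pi\|_*+Kw_\rho(\pi)-F(\nu_\pi)\right\},
$$
where $\pi$ runs over this cone. The functional $p$ is sublinear and
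$|p(\zeta)|\leq K\|\zeta\|_*$. By the Hahn-Banach theorem it dominates a linear
functional $\zeta\mapsto\int J\,d\zeta$. The function $J$ is odd, and
$|J(x)|\leq K(1+\dn{x}^2)$. Taking $\zeta=-\nu_\pi$ we see that $G=F-J$ satisfies
$\int G\,d\nu_\pi\leq Kw_\rho(\pi)$. For the unit masses at the triples
$\pm(x,y,-x-y)$ this gives (\ref{G2}). Replacing $\rho$ by $(\rho+I/d_A)/2$ at most
doubles the constant.
\end{proof}

\subsection{Spreading along an expander}

\begin{lemma}\label{spread}
There is an absolute constant $\epsilon>0$ with the following property. If $Z$ is a
random element of $X$ with $\dn{Z}\leq4$ and $|Z|_w\leq\epsilon/2$, then there is a chain
$\pi$ such that
$$
\|[Z]+\nu_\pi\|_*\leq1/8,\qquad w(\pi)\leq1/8,\qquad|F(\nu_\pi)|\leq C.
$$
\end{lemma}

\begin{proof}
Fix $\lambda>0$ such that $\lambda+8\sqrt{10\lambda}\leq1/24$, take $D$ as in (\ref{exp}),
and let $\epsilon\leq\lambda^2$. Choose $Z\prec\Lambda$ with $\E\Lambda^2\leq\epsilon^2I/2$.
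For every sufficiently large $V$ the law of $(Z,\Lambda)$ dominates $\frac{407}{408}$
times the uniform distribution on some list $(Z_v,\Lambda_v)_{v\in V}$, with repetitions
allowed. The remaining part of $[Z]$ has seminorm at most $17/408=1/24$. So it suffices
to treat the random element $Z_v$, with $1/12$ in the first inequality, assuming that
$\E_v\Lambda_v^2\leq\epsilon^2I$ and that $V$ carries permutations satisfying (\ref{exp}).

Let $Q_v$ be the spectral projector of $\Lambda_v$ for $(\sqrt\epsilon,\infty)$ and
$P_v=I-Q_v$. Then $\E_vQ_v\leq\epsilon I$. Take $y_{v,k}$ and $\kappa\leq10\lambda<1$ from
Lemma \ref{conc} below and put
$$
Z_{v,k}=P_vZ_vP_v+\re[y_{v,k}^*Z_v(I+P_v)],\qquad\bar Z_v=\E_kZ_{T_k^{-1}v,k}.
$$
Then $\E_kZ_{v,k}=Z_v$, and by (\ref{cs})
$$
Z_{v,k}\prec\sqrt\epsilon\,I+2t\,y_{v,k}^*y_{v,k}+8I/t,\quad t>0.
$$
With $t=2/\sqrt\kappa$ this gives $\dn{\bar Z_v}\leq\sqrt\epsilon+8\sqrt\kappa\leq1/24$.
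Lemma \ref{conc} also implies $y_{v,k}^*y_{v,k}\leq DI$ and
$\E_v(y_{v,k}^*y_{v,k})^2\leq D^2\sqrt\epsilon\,I$ for each $k$. Taking $t=1$ and
$t=\epsilon^{-1/8}$, and regarding $v$ as random, we obtain
$$
\dn{Z_{v,k}}\leq11D,\qquad|Z_{v,k}|_w\leq11D\epsilon^{1/8},\qquad
|\bar Z_v|_w\leq11D\epsilon^{1/8}.
$$
Consider the relations
$$
\sum_{k=1}^DZ_{v,k}-\sum_{k=1}^DZ_v=0,\quad
\sum_{k=1}^D\bar Z_v-\sum_{k=1}^DZ_{T_k^{-1}v,k}=0,\quad
(24\bar Z_v)-\sum_{k=1}^{24}\bar Z_v=0.
$$
Let $\pi$ be the sum of their chains with the weights $1/D$, $1/D$ and $1/24$. Since the
$T_k$ are permutations, $[Z_v]+\nu_\pi\equiv\frac1{24}[24\bar Z_v]$, and this measure has
seminorm at most $1/12$. The mass of $\pi$ and the norms of the entries of its triples
are bounded in terms of the absolute constant $D$. So $|F(\nu_\pi)|\leq C$ by (\ref{F1}).
By (\ref{rel}) we have $w(\pi)\leq1/8$ if $\epsilon$ is small enough.
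\end{proof}

The next lemma replaces the matching argument of \cite{KR}. It redistributes
noncommuting projectors which are small on average, so that the result is small at
every vertex.

\begin{lemma}\label{conc}
Let (\ref{exp}) hold, let $Q_v$ be projectors with $\E_vQ_v\leq\epsilon I$, and put
$\kappa=5(\lambda+\sqrt\epsilon)$. There are operators $y_{v,k}$ such that for all $v$
$$
\E_ky_{v,k}=Q_v,\qquad\E_k\,y_{T_k^{-1}v,k}^*\,y_{T_k^{-1}v,k}\leq\kappa I,
$$
and $\;\E_v\E_k\,y_{v,k}^*y_{v,k}\leq\kappa\sqrt\epsilon\,I$.
\end{lemma}

\begin{proof}
Let $\omega_v$ and $\sigma$ be positive operators with
$\E_v\Tr\omega_v+\sqrt\epsilon\,\Tr\sigma=1$, and let $\Omega_v=\omega_v+\sigma$. By the
minimax theorem it suffices to find, for each such choice, operators with
$\E_ky_{v,k}=Q_v$ and
$$
S\doteq\E_v\E_k\Tr y_{v,k}\Omega_{T_kv}y_{v,k}^*\leq2\lambda+4\sqrt\epsilon,
$$
or to come arbitrarily close to this bound. So we may assume that $\sigma$ is
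invertible. Put
$$
W_v=(\E_k\Omega_{T_kv}^{-1})^{-1},\qquad y_{v,k}=Q_vW_v\Omega_{T_kv}^{-1}.
$$
Then $\E_ky_{v,k}=Q_v$ and $S=\E_v\|Q_vW_v^{1/2}\|_2^2$.

Let $z_v=\Omega_v^{1/2}-\sigma^{1/2}\geq0$, $s_v=\E_kz_{T_kv}$ and
$h_v=W_v^{1/2}-\sigma^{1/2}$. Since $\Tr\omega_v=\Tr z_v^2+2\Tr z_v\sigma^{1/2}$, we have
$\E_v\|s_v\|_2^2\leq\E_v\|z_v\|_2^2\leq1$. The inequality $W_v\geq\sigma$ and the operator
convexity of $t^{-1/2}$ give $0\leq h_v\leq s_v$. Therefore
$$
\|Q_vh_v\|_2^2=\Tr(h_v^{1/2}Q_vh_v^{1/2})h_v\leq\|Q_vh_vQ_v\|_2\|h_v\|_2
\leq\|Q_vs_v\|_2\|s_v\|_2.
$$
Writing $s_v=\bar z+(s_v-\bar z)$ with $\bar z=\E_vz_v$ and using (\ref{exp}), we get
$(\E_v\|Q_vs_v\|_2^2)^{1/2}\leq\sqrt\epsilon+\lambda$. Hence
$\E_v\|Q_vh_v\|_2^2\leq\sqrt\epsilon+\lambda$. Also
$\E_v\|Q_v\sigma^{1/2}\|_2^2\leq\epsilon\Tr\sigma\leq\sqrt\epsilon$. It follows that
$S\leq2(\sqrt\epsilon+\lambda)+2\sqrt\epsilon$.
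\end{proof}

\section{Tight bounds via the Holevo quantity}

Fix $\rho$ and $G$ from Proposition \ref{one}. Applying (\ref{G2}) twice we obtain
\begin{equation}\label{mid}
\left|G(\tfrac{x+y}2)-\tfrac12G(x)-\tfrac12G(y)\right|\leq
C(\varphi_\rho(x)+\varphi_\rho(y)).
\end{equation}

\subsection{Uniform mixtures of operations}

For a tuple $\x=(x_i)$ of $2^s$ elements of $X$ with the mean $\bar x$ put
$$
\Delta(\x)=G(\bar x)-2^{-s}\sum_iG(x_i),\qquad
\varphi_\rho(\x)=2^{-s}\sum_i\varphi_\rho(x_i).
$$
By (\ref{G2}), (\ref{mid}) and convexity of $\varphi_\rho$,
\begin{gather}
|\Delta(\x+\y)-\Delta(\x)-\Delta(\y)|\leq C(\varphi_\rho(\x)+\varphi_\rho(\y)),\label{D1}\\
|\Delta(\x)|\leq Cs\,\varphi_\rho(\x).\label{D2}
\end{gather}
The constant in (\ref{D1}) does not depend on $s$. We use this to replace the constant in
(\ref{D2}) by the optimal one.

\begin{property}\label{pack}
For every $\eta\in(0,1)$ there are a number $s_*$ depending only on $\eta$ and an operator
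$\sigma\geq0$ with $\Tr\sigma\leq b+\eta$ such that
$$
\Delta(\x)\leq s\,\Tr\sigma\bar x_R+1/s
$$
whenever $s\geq s_*$ is a power of two and $\x$ is a tuple of $2^s$ operations.
\end{property}

\begin{proof}
Call $\sigma\geq0$ \emph{$(s,E)$-admissible} if
$\Gamma(\x)\doteq\Delta(\x)-s\Tr\sigma\bar x_R\leq E$ for all tuples of $2^s$ operations.
We prove the following assertion for all powers of two $s$ exceeding an absolute
constant.\smallskip

$(*)$ \emph{If $\sigma$ is $(s,E)$-admissible, $\Tr\sigma\leq2$ and $0\leq E\leq2s$, then
there is an $(s,1/s)$-admissible $\sigma'\geq\sigma$ with
$\Tr\sigma'\leq\Tr\sigma+(E+C\log s)/s$.}\smallskip

Let $\x$ be a random tuple of operations with finitely many values and let
$t=\|\E\bar x_R\|+s^{-3}$. It suffices to show that
\begin{equation}\label{pack1}
\E\Gamma(\x)\leq(E+C\log s)\,t.
\end{equation}
Indeed, the minimax theorem then gives a state $\tau$ such that
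$\Gamma(\x)\leq(E+C\log s)(\Tr\tau\bar x_R+s^{-3})$ for all tuples of operations, and one
can take $\sigma'=\sigma+(E+C\log s)\tau/s$.

Choose an integer $k\geq0$ with $2^{-k}\leq t<2^{1-k}$, so that $k=O(\log s)$. Permute the
entries of $\x$ at random, keep the resulting tuple with probability $2^{-k}/t$, and
otherwise replace it by zero. This gives a tuple $\x_0$ whose entries satisfy
$\E x_R\leq2^{-k}I$, and $\E\Gamma(\x)=t\,2^k\E\Gamma(\x_0)$. Denoting independent copies
by a prime, put
$$
\x_{j+1}=\x_j+\x_j'\quad(0\leq j<k),\qquad
\x_{j+1}=\tfrac12(\x_j+\x_j')\quad(k\leq j<k+4\log s),
$$
and let $\y$ be the last tuple. Every entry $x$ of these tuples is positive, so $x\prec x_R$.
For $j\leq k$ both the mean and the variance of $x_R$ are at most $2^{j-k}I$. Hence
$\E\varphi_\rho(\x_j)\leq3\cdot2^{j-k}$ for $j\leq k$, and $\E\varphi_\rho(\x_j)\leq3$ for
$j\geq k$ by convexity. The function $\Gamma$ satisfies (\ref{D1}) and hence the analog of
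(\ref{mid}). So each step changes $\max\{1,2^{k-j}\}\E\Gamma(\x_j)$ by $O(1)$, and
$$
2^k\E\Gamma(\x_0)\leq\E\Gamma(\y)+C\log s.
$$
Each entry $y$ of $\y$ satisfies $\E y_R\leq I$ and $\E(y_R-\E y_R)^2\leq s^{-4}I$. By Lemma
\ref{trunc} we have $\y=\y^\flat+\y^\sharp$, where $\y^\flat$ consists of operations and the
entries of $\y^\sharp$ have $|\cdot|_w\leq4/s$. Now $\Gamma(\y^\flat)\leq E$, while
$\E|\Gamma(\y^\sharp)|\leq C$ by (\ref{D2}) and (\ref{weak}). By (\ref{D1}) we get
$\E\Gamma(\y)\leq E+C$. This proves (\ref{pack1}) and $(*)$.

For an operation $x$ we have $G(x)=f(\Phi_0+\Pi x)-f(\Phi_0)+O(1)$. Applying (\ref{laa}) with
$p=1/2$ along a binary tree we see that $\sigma=0$ is $(s,bs+C)$-admissible. Let $s_*$ be a
large power of two. By $(*)$ there is an $(s_*,1/s_*)$-admissible operator with trace at
most $b+C(\log s_*)/s_*$. Dividing a tuple of length $2^{2s}$ into $2^s$ blocks shows that
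an $(s,1/s)$-admissible operator is $(2s,1)$-admissible. So $(*)$ can be applied
successively with $s=2s_*,4s_*,...$ and $E=1$. We obtain an increasing sequence of
operators whose traces are at most $b+C(\log s_*)/s_*\leq b+\eta$. Its limit is the required
$\sigma$.
\end{proof}

\subsection{General ensembles}

\begin{theorem}\label{main}
For every $\eta>0$ there is a constant $C_\eta$ with the following property. Let $A$ and $B$
be any finite-dimensional systems and let $f\in\L(a,b)$, $a+b\leq1$. Then there are faithful
states $\rho_+$ and $\rho_-$ of $A$, depending only on $f$ and $\eta$, such that
\begin{equation}\label{main-b}
-(a+\eta)\chi_{\rho_-}(\mu)-C_\eta\leq\delta_f(\mu)\leq(b+\eta)\chi_{\rho_+}(\mu)+C_\eta
\end{equation}
for every ensemble $\mu$ of channels from $A$ to $B$.
\end{theorem}

\begin{remark}
The bound is tight for every ensemble with large Holevo quantity. Since
$bH_\rho\in\L(a,b)$ for all $\rho$, we have
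$$
b\max_\rho\chi_\rho(\mu)\leq\sup_{f\in\L(a,b)}\delta_f(\mu)\leq
(b+\eta)\max_\rho\chi_\rho(\mu)+C_\eta.
$$
The reference system is needed. For the uniform ensemble of the $d^2$ Weyl unitary channels
$\delta_{H_{I/d}}=2\log d$, while an unentangled input gives Holevo quantity at most $\log d$.
The additive constant is also needed. The function $|\Tr\omega\sigma_z|$ of a qubit state
$\omega$ lies in $\L(1,0)$, and the uniform ensemble of the states $(I\pm t\sigma_z)/2$ has
$\delta_f=-t$ and $\chi=O(t^2)$. We do not assert (\ref{main-b}) with $\eta=0$.
\end{remark}

\begin{remark}
For trivial $A$ the theorem concerns functions of a quantum state. It also applies to
functions defined only on measurements or on classical channels, since dephasing is an
affine retraction of $\F(A,B)$ onto these sets.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Since $-f\in\L(b,a)$, it suffices to prove the upper bound. Let $\eta<1/4$. Take $\sigma$ from
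Proposition \ref{pack} and define the faithful state $\rho_+$ by
$$
(b+2\eta)\rho_+=\sigma+(b+2\eta-\Tr\sigma)\rho.
$$
Then $\sigma\leq(b+2\eta)\rho_+$ and $\varphi_\rho\leq(3/\eta)\varphi_{\rho_+}$.

We use repeated averaging, a device going back to \cite{K78}. Let $\Phi$ be a random channel
with the law $\mu$, and let $M_T$ be the mean of $2^T$ independent copies of $\Phi-\bar\Phi$.
By (\ref{F2}) and (\ref{G1}), $\delta_f(\mu)=-\E G(M_0)+O(1)$. By the law of large numbers
$\E F(M_T)\to0$, so that
\begin{equation}\label{tel}
\delta_f(\mu)\leq\liminf_{T\to\infty}\,[\E G(M_T)-\E G(M_0)]+C.
\end{equation}
Note that $\E G(M_{T+s})-\E G(M_T)=\E\Delta(\mathbf M)$, where $\mathbf M$ consists of $2^s$
independent copies of $M_T$. We estimate this increment when $T$ is large in terms of $\eta$
and $s\geq s_*$ is a power of two.

Take $\xi$, $q(T)$, $U$ and $W$ from Lemma \ref{split} below, applied with the state $\rho_+$.
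Let $\bar U$ be the mean of the $2^T$ copies of $U$. Then
$M_T=\bar U-\E U+W-\E W$. Choose an integer $c$, depending only on $\eta$, with $\E U_R\leq cI$.
By (\ref{U1}) the variance of $\bar U_R$ is at most $C_\eta2^{-\eta T}I$. So Lemma \ref{trunc}
gives $\bar U/c=x+r$, where $x$ is a random operation and $|r|_w\leq C_\eta2^{-\eta T/4}$. Thus
$$
M_T=cx-\E U+e,\qquad e=cr+W-\E W.
$$
The first equality shows that $\dn{e}\leq2+2c$. The second one and (\ref{U3}) show that
$\E\|e\|_{\rho_+}\leq C_\eta2^{-\eta T/4}$. By Lemma \ref{third} and (\ref{U2}) we obtain
\begin{gather*}
\E\varphi_\rho(e)\leq C_\eta2^{-\eta T/12},\qquad\varphi_\rho(\E U)\leq C_\eta q(T),\\
c\,\E\Tr\rho_+x_R\leq q(T)+C_\eta2^{-\eta T/4}.
\end{gather*}
Also $\varphi_\rho(x)\leq(6/\eta)\Tr\rho_+x_R$, since $x$ is an operation.

Decompose every entry of $\mathbf M$ in this way and apply (\ref{D1}) $c+1$ times. The function
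$\Delta$ vanishes on the constant tuple formed by $-\E U$. We bound it by (\ref{D2}) on the tuple
of copies of $e$, and by Proposition \ref{pack} on the tuple of copies of $x$. The result is
\begin{equation}\label{step}
\E G(M_{T+s})-\E G(M_T)\leq\bigl((b+2\eta)s+C_\eta\bigr)q(T)
+C_\eta\bigl(1/s+s2^{-\eta T/12}\bigr).
\end{equation}

Choose a large integer $T_0$ depending only on $\eta$. Define $T_{j+1}=T_j+s_j$, where $s_j$ is
the power of two in $(\eta T_j/2,\eta T_j]$. For $T_0$ large enough (\ref{step}) applies at every
step, and its first term is at most $(b+3\eta)s_jq(T_j)$. The sequence $T_j$ grows geometrically,
so the sum of the second terms is at most $C_\eta$. By (\ref{D2}) the increment from $0$ to $T_0$
is at most $CT_0$. Finally,
$$
\sum_js_jq(T_j)=\E\sum_{j:\,T_j<|\xi|/(1-3\eta)}s_j\leq\frac{1+\eta}{1-3\eta}\,\E|\xi|.
$$
Now (\ref{tel}) gives
$$
\delta_f(\mu)\leq(b+3\eta)\frac{1+\eta}{1-3\eta}\,(\chi_{\rho_+}(\mu)+2)+C_\eta.
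$$
It remains to start with a smaller $\eta$.
\end{proof}

The following lemma is a version of quantum soft covering \cite{AW,CG}, expressed through the
Nussbaum-Szko{\l}a distribution \cite{NS}. What we need beyond covering is that the uncovered part
is positive and that its marginal satisfies the operator inequalities (\ref{U1}).

\begin{lemma}\label{split}
Let $\tau$ be a faithful state and $\Phi$ a random channel with the law $\mu$. There is a real
random variable $\xi$ with $\E|\xi|\leq\chi_\tau(\mu)+2$ which has the following property. For every
$\eta\in(0,1/4)$ and integer $T\geq1$ there is a function $U=U(\Phi)\geq0$ with values in $X$ such
that
\begin{gather}
\E U_R\leq C_\eta I,\qquad U_R\leq C_\eta2^{(1-\eta)T}I,\label{U1}\\
\E\Tr\tau U_R\leq q(T)\doteq\Pr\{|\xi|>(1-3\eta)T\},\label{U2}
\end{gather}
and the mean $W$ of $2^T$ independent copies of $\Phi-U$ satisfies
\begin{equation}\label{U3}
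\E\|W-\E W\|_\tau\leq C_\eta2^{-\eta T/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega=\Phi_\tau=\sum_\lambda\lambda P_\lambda$ and
$\bar\omega=\E\omega=\sum_\kappa\kappa Q_\kappa$ be the spectral decompositions over positive
eigenvalues. Powers of these operators are taken on their supports. Given $\Phi$, let
$\xi=\log(\lambda/\kappa)$ with probability $\lambda\Tr P_\lambda Q_\kappa$. Then
$\E\xi=\chi_\tau(\mu)$ and $\E2^{-\xi}\leq1$. Hence $\E|\xi|\leq\chi_\tau(\mu)+2$.

A compactly supported Lipschitz function $\psi$ on the real line can be written as
$\psi(z)=\int k_\psi(t)2^{-itz}dt$, where $\|k_\psi\|_{L_1}^2\leq C\|\psi\|_{L_2}\|\psi'\|_{L_2}$ by
the Cauchy-Schwarz inequality and the Plancherel theorem. Then
$$
S_\psi\doteq\sum_{\lambda,\kappa}\psi(\log(\lambda/\kappa))\,Q_\kappa P_\lambda
=\int k_\psi(t)\,\bar\omega^{it}\omega^{-it}dt.
$$
Let $\phi(z)$ be equal to $1$ for $|z|\leq(1-3\eta)T$, to $0$ for $|z|\geq(1-2\eta)T$, and be linear
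in between. Put $v=S_\phi\,\omega^{1/2}$ and $r=\omega^{1/2}-v$. We have
$\|k_\phi\|_{L_1}\leq C_\eta$ and
$$
vv^*\leq\|k_\phi\|_{L_1}\int|k_\phi(t)|\,\bar\omega^{it}\omega\,\bar\omega^{-it}dt,
\quad\textrm{so that}\quad\E vv^*\leq C_\eta\bar\omega.
$$
Also $v=\bar\omega^{1/2}S_\psi$ with $\psi(z)=2^{z/2}\phi(z)$, and
$\|S_\psi\|^2\leq\|k_\psi\|_{L_1}^2\leq\gamma\doteq C_\eta2^{(1-\eta)T}$. In particular,
$vv^*\leq\gamma\bar\omega$.

Define $U=\tau^{-1/2}rr^*\tau^{-1/2}$. Since $rr^*\leq2\omega+2vv^*$ and $\omega_R=\bar\omega_R=\tau$,
we get (\ref{U1}). The operators $Q_\kappa P_\lambda$ are orthogonal in the Hilbert-Schmidt space. So
$\|r\|_2\leq1$ and $\E\|r\|_2^2=\E(1-\phi(\xi))^2$, which gives (\ref{U2}). Finally,
$$
\sqrt\tau\,(\Phi-U)\sqrt\tau=\omega-rr^*=v\omega^{1/2}+(vr^*)^*.
$$
Both $v\omega^{1/2}$ and $vr^*$ have the form $\bar\omega^{1/2}z$ with $\|z\|_2^2\leq\gamma$. Since
$\|\bar\omega^{1/2}z\|_1\leq\|z\|_2$, additivity of variance in the Hilbert-Schmidt space bounds the
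left hand side of (\ref{U3}) by $2\sqrt{\gamma2^{-T}}$.
\end{proof}

\section{Applications}

\subsection{Tight continuity bounds for arbitrary LAA functions}

For one use of a channel, Proposition 3A in \cite{Sh} bounds the variation of the output QCMI by
$2\varepsilon\log d_B+g(\varepsilon)$, where $\varepsilon$ is the distance between the channels at the
given input. The same main term is valid for every LAA function, with no assumption on its range or
symmetry. An affine part has to be removed, since (\ref{laa}) does not restrict it.

\begin{property}\label{cb}
Let $A$ and $B$ be finite-dimensional, $f\in\L(a,b)$ and $L=2\log d_B+C_0$, where $C_0\geq2$ is a
suitable absolute constant. There are an affine function $\ell$ and a state $\sigma$ such that
$f_0=f-\ell$ has the following properties for all channels $\Phi$ and $\Psi$.\smallskip

\emph{A)} If $\varepsilon=\frac12\dn{\Phi-\Psi}$ then
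$$
|f_0(\Phi)-f_0(\Psi)|\leq(a+b)\,[\varepsilon L+g(\varepsilon)].
$$

\emph{B)} If $\varepsilon=\frac12\|\Phi_\sigma-\Psi_\sigma\|_1$ then
$$
|f_0(\Phi)-f_0(\Psi)|\leq(a+b)\,[\varepsilon(L+C\log^3L)+C].
$$
In both cases the main term $2(a+b)\varepsilon\log d_B$ is tight for large $d_B$, for any $a$ and $b$.
\end{property}

\begin{proof}
We may assume that $a+b=1$. Let $Z$ be a random element of $X_0$ with finitely many values, zero mean
and $\dn{Z}\leq16$. Let $Z^{(j)}$ be the mean of $2^j$ independent copies of $Z$. Arguing as for
(\ref{tel}) and using (\ref{mid}), we obtain the first of the inequalities
\begin{equation}\label{sum}
|\E F(Z)|\leq C+C\sum_{j\geq0}\E\varphi_\rho(Z^{(j)}),\qquad
\E\varphi_\rho(Z^{(j)})\leq C(d_B2^{-j/2})^{1/3}.
\end{equation}
To prove the second one note that every channel satisfies $\Phi\leq d_BI$, so
$\|\Phi\sqrt\rho\|_2^2\leq d_B$. As $Z/8$ is a difference of channels,
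$\E\|Z^{(j)}\sqrt\rho\|_2^2\leq Cd_B2^{-j}$. It remains to use the inequality
$\|x\|_\rho\leq\sqrt{d_B}\,\|x\sqrt\rho\|_2$ and Lemma \ref{third}.\smallskip

A) Let $T=\lceil2\log d_B\rceil$ and let $M_T$ be as in the proof of Theorem \ref{main}. By (\ref{laa})
the difference $\E f(\bar\Phi+M_T)-\E f(\Phi)$ lies in $[-aT,bT]$. Apply the first inequality in
(\ref{sum}) to $M_T$ and the second one to $M_0$. Together with (\ref{F2}) they give
$\E f(\bar\Phi+M_T)=f(\bar\Phi)+O(1)$. Hence
$$
-2a\log d_B-C\leq\delta_f(\mu)\leq2b\log d_B+C
$$
for all $\mu$. So the concave and convex envelopes of $f$ satisfy $\hat f-L\leq\check f$. There is an
affine function $\ell$ between the concave function $\hat f-L$ and the convex function $\check f$, and
then $0\leq f_0\leq L$.

Now we repeat Winter's argument \cite{W}. There are channels $\Theta_\pm$ with
$\Phi-\Psi=\varepsilon(\Theta_+-\Theta_-)$. Applying (\ref{laa}) to both sides of the equality
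$(\Phi+\varepsilon\Theta_-)/(1+\varepsilon)=(\Psi+\varepsilon\Theta_+)/(1+\varepsilon)$ gives A.\smallskip

B) Construct $F$, $G$ and $\rho$ from $f_0$. By the construction in Lemma \ref{ql},
$|F(x)|\leq\frac L2\dn{x}$ on $X_0$. Let $x$ be a random difference of two channels with finitely many
values, and let $w=\max_\sigma\E\|x\|_\sigma\leq2$. Since $\|x\|_\sigma$ is concave in $\sigma$, by the
minimax theorem and (\ref{F2}) it suffices to show that
\begin{equation}\label{cb1}
\E F(x)\leq(L/2+C\log^3L)\,w+C.
\end{equation}
By (\ref{norms}) and the minimax theorem $x$ has a random majorant $\Lambda$ with
$\E\Lambda\leq(w+1/L)I$. Apply (\ref{cut}) with $t=L$ and with the spectral projector $Q$ of $\Lambda$ for
$(L^2,\infty)$. We obtain a majorant $\Lambda'\leq2L^2I$ with $\E\Lambda'\leq w_1I$, where $w_1=w+8/L$.

Let $y$ be the mean of $2^{\lceil7\log L\rceil}$ independent copies of $x$. By (\ref{G1}), (\ref{D2}) and
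Lemma \ref{third},
$$
|\E F(x)-\E F(y)|\leq C+Cw^{1/3}\log L\leq C+Cw\log^3L.
$$
Lemma \ref{trunc} applies to $y/w_1$ with $\theta=1/L$. It gives a decomposition $y=y'+y''$ in $X_0$ with
$\dn{y'}\leq w_1$, $\dn{y''}\leq8$ and $|y''|_w\leq24/L$. Hence $F(y')\leq Lw/2+4$ and
$|F(\E y'')|\leq12$. For $Z=y''-\E y''$ every term of the sum in (\ref{sum}) is at most $C/L$, and the terms
with $j\geq L$ add up to $O(1)$. So $|\E F(Z)|\leq C$, and (\ref{cb1}) follows from (\ref{F1}).\smallskip

To show tightness let $\H_B=\mathbb C^d$ and $\H_A=\mathbb C^d\oplus\mathbb C^d$. Let $\tau_\pm$ be the chaotic
states on the two summands and $f=bH_{\tau_+}-aH_{\tau_-}$. For a Weyl unitary $u$ let $\Theta^\pm_u$ be the
channel which measures the summand, applies $u$ on the summand $\pm$ and completely depolarizes the other one.
Put
$$
\Phi_u=(1-\varepsilon)\Phi_0+\varepsilon\Theta^-_u,\qquad
\Psi_u=(1-\varepsilon)\Phi_0+\varepsilon\Theta^+_u.
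$$
Then $\frac12\dn{\Phi_u-\Psi_u}\leq\varepsilon$ and
$f(\Phi_u)-f(\Psi_u)\geq(a+b)(2\varepsilon\log d-h_2(\varepsilon))$. The averages of $\Phi_u$ and $\Psi_u$ over
$u$ coincide. So for any affine $\ell$ there is $u$ with $\ell(\Phi_u)\leq\ell(\Psi_u)$, and the same lower bound
holds for $f-\ell$.
\end{proof}

\subsection{Entropic representation and additive characteristics}

A basic example of an LAA function is the relative entropy distance to a convex set \cite{W}. Theorem
\ref{main} gives a partial converse, in which the set is not claimed to be convex or to consist of states.

\begin{corollary}
Let $A$ and $B$ be finite-dimensional, $f\in\L(a,b)$, $a+b\leq1$ and $\eta>0$. There are a state $\rho$ and a
set $\mathfrak C$ of positive definite operators on $\H_{RB}$ such that
$$
\Bigl|f(\Phi)-(a+\eta)\inf_{\tau\in\mathfrak C}H(\Phi_\rho\|\tau)\Bigr|\leq C_\eta
\quad\textit{for all }\Phi\in\F(A,B).
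$$
\end{corollary}

\begin{proof}
Let $\rho=\rho_-$. The function $u=f+(a+\eta)H_\rho$ is continuous by Proposition \ref{cb}A. So its concave
envelope is the infimum of its affine majorants. By (\ref{main-b}) this envelope lies between $u$ and
$u+C_\eta$. Since $\rho$ is faithful, every affine function of $\Phi$ has the form
$-(a+\eta)\Tr\Phi_\rho\log\tau$.
\end{proof}

For additive characteristics both error terms disappear, and no regularization of the Holevo quantity is needed.

\begin{corollary}
Let $A$ and $B$ be finite-dimensional. For each $n$ let $f_n$ be a function on $\F(A^n,B^n)$ satisfying
(\ref{laa}) with the same $a$ and $b$, and assume that
$f_n(\Phi_1\otimes...\otimes\Phi_n)=\sum_kf_1(\Phi_k)$. Then there are states $\rho_\pm$ of $A$ such that
$$
-a\,\chi_{\rho_-}(\mu)\leq\delta_{f_1}(\mu)\leq b\,\chi_{\rho_+}(\mu)
$$
for all ensembles $\mu$. In other words, $f_1-bH_{\rho_+}$ is convex and $f_1+aH_{\rho_-}$ is concave.
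\end{corollary}

\begin{proof}
We may assume that $a+b\leq1$. For a mixture $\rho=\sum_{l=1}^Nq_l\rho_l$ we have
\begin{equation}\label{cc}
\sum_lq_l\chi_{\rho_l}(\mu)\leq\chi_\rho(\mu)\leq\sum_lq_l\chi_{\rho_l}(\mu)+2\log N.
\end{equation}
Indeed, purify $\rho$ by the vector $\sum_l\sqrt{q_l}\,|\psi_l\rangle|l\rangle$, where $\psi_l$ purifies
$\rho_l$. Measuring the last register gives the first inequality. Discarding it decreases the Holevo quantity
by at most $2\log N$, and convexity of the Holevo quantity in the states gives the second one.

Fix $\eta$ and let $\rho_n$ be the state $\rho_+$ provided by Theorem \ref{main} for $f_n$. Apply the theorem to
the ensemble having independent copies of $\mu$ at $k$ positions and a fixed channel at the others. By data
processing,
\begin{equation}\label{add}
k\,\delta_{f_1}(\mu)\leq(b+\eta)\chi_\tau(\mu^{\otimes k})+C_\eta,
\end{equation}
where $\tau$ is the marginal of $\rho_n$ at these positions. By the first inequality in (\ref{cc}) the same holds
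for the $k$-partite marginal of the symmetrization of $\rho_n$. Along a subsequence these marginals converge, for
all $k$, to consistent permutation-invariant states $\tau_k$, which satisfy (\ref{add}) as well.

By the quantum de Finetti theorem \cite{HM} every member of such a sequence is a mixture of tensor powers. The
$k$-th tensor powers span a space of dimension polynomial in $k$. So by Carath\'eodory's theorem polynomially many
terms suffice, and (\ref{cc}) gives
$$
\chi_{\tau_k}(\mu^{\otimes k})\leq k\chi_{\tau_1}(\mu)+o(k).
$$
Hence $\delta_{f_1}(\mu)\leq(b+\eta)\chi_{\tau_1}(\mu)$ for all $\mu$. Take for $\rho_+$ a limit point of the states
$\tau_1$ as $\eta\to0$. The lower bound follows by changing the sign of $f_n$.
\end{proof}

\subsection{Infinite-dimensional channels}

Let $\H_A$ and $\H_B$ be separable spaces with fixed orthonormal bases. In each of them let $P_k$ be the projector
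on the first $k$ basis vectors (the unit operator if $k$ exceeds the dimension), and let
$$
\Upsilon_k(\omega)=P_k\omega P_k+[\Tr(I-P_k)\omega]\,|1\rangle\langle1|.
$$
For a channel $\Phi$ put $\Phi^{(k)}=\Upsilon^B_k\circ\Phi\circ\Upsilon^A_k$. The quantity $\chi_\rho(\mu)$ is again
the output Holevo quantity at a purification of $\rho$.

\begin{corollary}
Let $\F_0\subseteq\F(A,B)$ be a convex set containing $\Phi^{(k)}$ for all $k$ and all $\Phi\in\F(A,B)$. Let $f$ be a
real function on $\F_0$ satisfying (\ref{laa}) with $a+b\leq1$, and assume that $f(\Phi^{(k)})\to f(\Phi)$ for every
$\Phi\in\F_0$. Then for every $\eta>0$ there are states $\rho_\pm$ of $A$ such that (\ref{main-b}) holds for all finite
ensembles in $\F_0$.
\end{corollary}

\begin{proof}
The channels $\Phi^{(n)}$ form a copy of the set of all channels from $P_n\H_A$ to $P_n\H_B$. Let $\rho_n$ be the state
$\rho_+$ given by Theorem \ref{main} for this set. For $k\leq n$ the truncated ensemble $\mu^{(k)}$ lies in this set, and
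by data processing
$$
\delta_f(\mu^{(k)})\leq(b+\eta)\chi_{\rho_n}(\mu^{(k)})+C_\eta
\leq(b+\eta)\chi_{\Upsilon_k(\rho_n)}(\mu)+C_\eta.
$$
Pass to a subsequence of $\rho_n$ converging in the weak operator topology to an operator $\rho_0$, and put
$\rho_+=\rho_0+(1-\Tr\rho_0)|1\rangle\langle1|$. Then $\Upsilon_k(\rho_n)\to\Upsilon_k(\rho_+)$ as $n\to\infty$ and
$\Upsilon_k(\rho_+)\to\rho_+$ as $k\to\infty$, both in the trace norm. For a finite ensemble the function
$\rho\mapsto\chi_\rho(\mu)$ is continuous, because the Holevo quantity is continuous on ensembles of a fixed finite size in
any dimension \cite[Proposition 5B]{Sh}. Passing to the two limits gives the upper bound. The lower bound is obtained by
considering $-f$.
\end{proof}

\end{document}
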